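# CHI-SQUARE LIMITS FOR ADAPTIVE TESTS OF COVARIANCE BANDEDNESS, UNIFORMLY IN THE SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Adaptive tests for a banded covariance matrix combine U-statistics $\mathcal U(a)$ of several orders $a$. Wang, Xu and Zheng (2023) showed that these statistics are asymptotically independent and normal when the sample size $n$ and the dimension $p$ both diverge. They assumed eight moments and geometric mixing, and $8a$ moments for studentization. We show that only $p$ needs to diverge. Uniformly in $n$, the statistics are approximated by independent standardized chi-square variables with $\binom na-\binom n{a-1}$ degrees of freedom. Under weak background assumptions, one condition on fourth cumulants is necessary and sufficient for this approximation, with or without studentization. For $k$-dependent coordinates with fixed bandwidth $k$, the only moment requirement is uniform integrability of their squares. Under $q>4$ moments, we determine the sharp polynomial mixing rate for every order, and allow any bandwidth $k=o(p)$.

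*Key words and phrases:* banded covariance matrix, chi-square approximation, infinite divisibility, strong mixing, U-statistics.

## 1. Introduction

Banding is a standard way to regularize a large covariance matrix, and a test of bandedness checks whether it is justified. Qiu and Chen (2012) proposed a sum-of-squares test, which suits dense alternatives. Cai and Jiang (2011) and Xiao and Wu (2013) studied maximum-type tests, which suit sparse ones.

To cover intermediate sparsity, He et al. (2021) introduced unbiased U-statistics of all orders for testing diagonality. Wang, Xu and Zheng (2023), hereafter WXZ, extended them to bandedness. Theorems 1 and 2 of WXZ give independent normal limits under eight moments and geometric $\alpha$-mixing. Their variance estimator requires $8a$ moments, which is 48 for the recommended largest order $a=6$. Zhang, Wang and Shao (2025) treated general kernels and even orders under cumulant conditions, which in our problem involve fourth moments of products of two coordinates. For mean testing, Shu and Zhu (2026) developed a joint bootstrap allowing strong dependence, growing orders and a maximum, for sub-Gaussian data. All these results let $n\to\infty$.

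Limits with $n$ fixed are known for some quadratic statistics. Frees (1995) found a combination of chi-square variables with $n-1$ and $n(n-3)/2$ degrees of freedom for squared rank correlations of independent coordinates. Székely and Rizzo (2013) and Li (2022) obtained $t$ limits for distance correlations and for mean tests. We know of no corresponding theory for the whole series of U-statistics. Our contributions are the following.

(i) We approximate the joint null law of the U-statistics by independent chi-square laws, uniformly in $n$. The normal limit is the special case $n\to\infty$.

(ii) We give a necessary and sufficient condition for this approximation, assuming no rate of mixing.

(iii) We studentize the statistics without additional moments, and show that the same condition remains necessary and sufficient.

(iv) We find the sharp trade-off between moments, mixing rate and order, and construct distributions on its boundary for which the normal limit fails.

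Section 2 presents the statistics, their null and local limits, the adaptive tests and their computation. Section 3 discusses the scope of the results. All proofs are in the Supplementary Material, which follows Section 3.

## 2. Test Methods

Let $\mathbf x_i=(x_{i1},\dots,x_{ip})^{\rm T}$, $i=1,\dots,n$, be independent copies of $\mathbf x=(x_1,\dots,x_p)^{\rm T}$, with unknown mean and covariance matrix $\boldsymbol\Sigma=(\sigma_{jl})$. The null hypothesis is
$$H_{k,0}:\ \sigma_{jl}=0\ \text{ whenever }|j-l|>k .$$
The law of $\mathbf x$ and the bandwidth $k\ge0$ may depend on $p$, and limits are taken as $p\to\infty$. We fix a finite set $\mathcal I$ of positive integers and put $n_0=2\max\mathcal I$. Positive constants $c,C$ do not depend on $n$ or $p$.

### 2.1 A series of U-statistics

For $\mathbf u,\mathbf v\in\mathbb R^n$ and $n\ge 2a$, let
$$K_a(\mathbf u,\mathbf v)=\frac{(n-2a)!}{n!}\sum_{i_1,\dots,i_{2a}\text{ distinct}}\ \prod_{t=1}^a\big(u_{i_{2t-1}}v_{i_{2t-1}}-u_{i_{2t-1}}v_{i_{2t}}\big).$$
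With $X_j=(x_{1j},\dots,x_{nj})^{\rm T}$, the statistic $K_a(X_j,X_l)$ is unbiased for $\sigma_{jl}^a$. Define
$$\mathcal U(a)=\sum_{|j-l|>k}K_a(X_j,X_l),\qquad \mathcal B(a)=\sum_{|j-l|\le k}K_a(X_j,X_l).$$
The first is the statistic of WXZ, and the second will studentize it. Both are location invariant, so we assume ${\rm E}\mathbf x=\mathbf 0$. Write
$$\sigma^2(a)={\rm var}\,\mathcal U(a),\qquad V_a=\sum_{j,l}\sigma_{jl}^a,\qquad N_a=\binom na,\qquad d_a=\binom na-\binom n{a-1},$$
and $u_S=\prod_{i\in S}u_i$.

**Proposition 1.** *We have $K_a(\mathbf u,\mathbf v)=\sum_{S,T}M_{ST}u_Sv_T$, where $S,T$ range over the $a$-subsets of $\{1,\dots,n\}$ and*
$$M_{ST}=m_{|S\setminus T|},\qquad m_e=(-1)^e\Big/\Big\{\binom na\binom{n-a}{e}\Big\}.$$
*Moreover, $d_a\mathbf M$ is an orthogonal projection of rank $d_a$.*

**Remark 1.** The range of $\mathbf M$ is the classical Specht module of shape $(n-a,a)$. A projection of this kind also underlies the higher-order U-centering of Zhang (2026). We claim no novelty for this algebra, and include a short proof for completeness.

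### 2.2 Asymptotic properties of U-statistics under the null hypothesis

Let $\alpha_p(s)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $t\geq1$, $A\in\sigma(x_j:j\le t)$ and $B\in\sigma(x_j:j\ge t+s)$. Put $\Pi_{jlj'l'}={\rm E}(x_jx_lx_{j'}x_{l'})$, and let
$$\kappa_{jlj'l'}=\Pi_{jlj'l'}-\sigma_{jl}\sigma_{j'l'}-\sigma_{jj'}\sigma_{ll'}-\sigma_{jl'}\sigma_{lj'}$$
be the fourth cumulant. The following conditions are imposed for each $a\in\mathcal I$.

*Condition 1.* $V_a>0$ and $\max_j\sum_l|\sigma_{jl}|^a\le CV_a/p$.

*Condition 2.* $k=o(p)$, and $\alpha_p(\epsilon p)\to0$ for every $\epsilon>0$.

*Condition 3.* $k$ is bounded, $\min_j\sigma_{jj}\ge c$, and the variables $x_j^2$ and $x_j^2x_l^2$, $|j-l|>k$, are uniformly integrable over $j$, $l$ and $p$.

*Condition 3\*.* The fourth moments are finite, and $\sum_{|j-l|\le k,\,|j'-l'|\le k}|\kappa_{jlj'l'}|^a=o(V_a^2)$.

Only one of Conditions 3 and 3\* is needed. Under $H_{k,0}$ and Condition 3, Condition 1 says that $V_a\ge cp$. This is automatic if $a$ is even, if the covariances are nonnegative, or if the eigenvalues of $\boldsymbol\Sigma$ are bounded below.

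**Remark 2.** The bound $V_a\ge cp$ is the nondegeneracy behind the order $\sigma^2(a)\asymp n^{-a}p^2$ used by WXZ. Some such assumption is unavoidable. Let $k=2$, and form $\mathbf x$ from the cyclically repeated blocks $(1,1,-2)$, $(-2,1,1)$, $(1,-2,1)$, each multiplied by an independent standard normal variable. The moment and mixing conditions of WXZ hold, but $\mathcal U(1)\equiv0$ when $p$ is a multiple of three.

The decisive quantity is the signed sum
$$\Lambda_a=V_a^{-2}\sum_{|j-l|>k,\ |j'-l'|>k}\kappa_{jlj'l'}^a .$$
Let $\xi_a\sim\chi^2_{d_a}$, $a\in\mathcal I$, be independent, and put $\bar\xi_a=(\xi_a-d_a)/\sqrt{2d_a}$. For two random vectors, let $\Delta$ denote the supremum distance between their joint distribution functions.

**Theorem 1.** *Assume $H_{k,0}$, Conditions 1 and 2, and either Condition 3 or Condition 3\*. The following statements are equivalent.*

*(i) $\Lambda_a\to0$ for all $a\in\mathcal I$.*

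*(ii)* $\displaystyle\sup_{n\ge n_0}\Delta\Big(\big(\mathcal U(a)/\sigma(a)\big)_{a\in\mathcal I},\ (\bar\xi_a)_{a\in\mathcal I}\Big)\to0.$

*(iii) For each $a\in\mathcal I$ there is one fixed $n\ge2a$ for which $\mathcal U(a)/\sigma(a)\xrightarrow{D}\bar\xi_a$.*

*When they hold, $\sup_{n\ge n_0}|d_a\sigma^2(a)/(2V_a^2)-1|\to0$.*

If $n\to\infty$ at any rate, (ii) gives the limit $\mathcal N(\mathbf 0,\mathbf I)$. If $n$ is fixed, the limit is not normal, but the orders are still asymptotically independent.

The variance formula suggests the estimator $\hat\sigma(a)=(2/d_a)^{1/2}\mathcal B(a)$ and the statistic
$$\mathcal R(a)=d_a\{1+\mathcal U(a)/\mathcal B(a)\},$$
which we set to zero if $\mathcal B(a)=0$. Otherwise, $\mathcal U(a)/\hat\sigma(a)=\{\mathcal R(a)-d_a\}/\sqrt{2d_a}$.

**Theorem 2.** *Under the assumptions of Theorem 1, $\sup_{n\ge n_0}{\rm E}|\mathcal B(a)/V_a-1|\to0$. Furthermore,*
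$$\sup_{n\ge n_0}\Delta\Big(\big(\mathcal R(a)\big)_{a\in\mathcal I},\ (\xi_a)_{a\in\mathcal I}\Big)\to0 \tag{2.1}$$
*if and only if $\Lambda_a\to0$ for all $a\in\mathcal I$.*

We next verify the conditions. Part (i) below needs no moment above the second, whatever the orders. Parts (ii) and (iii) allow the range of dependence to grow almost as fast as $p$.

**Proposition 2.** *Assume $H_{k,0}$ and Condition 1. The assumptions of Theorem 1 hold, and $\Lambda_a\to0$, in each of the following cases.*

*(i) $k$ is bounded, $\mathbf x$ is $k$-dependent, $\min_j\sigma_{jj}\ge c$, and the $x_j^2$ are uniformly integrable.*

*(ii) $k=o(p)$ and $\mathbf x$ is Gaussian.*

*(iii) $k=o(p)$ and $\mathbf x=\boldsymbol\Gamma\mathbf z$, where $\mathbf z$ has independent standardized entries with ${\rm E}z_t^4\le C$, and each column of $\boldsymbol\Gamma$ is supported on $k+1$ consecutive rows. In addition, either all orders are even or $\boldsymbol\Gamma$ has nonnegative entries.*

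For general mixing sequences and $4<q<\infty$, define
$$\gamma(a,q)=\max\Big\{\frac a2\Big(1-\frac4q\Big),\ a-1-\frac{4a-2}{q}\Big\}.$$

**Theorem 3.** *Assume $H_{k,0}$, $k=o(p)$, $\max_j{\rm E}|x_j|^q\le C$, $\|\boldsymbol\Sigma\|_{\rm op}\le C$, and $V_a\ge cp$ for $a\in\mathcal I$.*

*(i) Suppose that, for $a=\min\mathcal I$,*
$$\sup_p\alpha_p(s)=o\big(s^{-1/\gamma(a,q)}\big),\qquad s\to\infty. \tag{2.2}$$
*Then Conditions 1, 2 and 3\* hold, and $\Lambda_a\to0$ for all $a\in\mathcal I$. Hence Theorem 1(ii) and (2.1) hold.*

*(ii) Let $\mathcal I=\{a\}$ and $(a-2)q\ne4(a-1)$. There are laws satisfying the assumptions, with $k=0$ and $\alpha_p(s)\le Cs^{-1/\gamma(a,q)}$, and sample sizes $n\to\infty$, such that $\mathcal U(a)/\sigma(a)$ does not converge to $\mathcal N(0,1)$. Statement (2.1) also fails for these laws.*

When $(a-2)q=4(a-1)$, part (ii) applies with any slightly larger $q$. Thus the exponent in (2.2) is optimal for every $a$ and $q$.

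**Remark 3.** For bounded $k$, the bound on $\|\boldsymbol\Sigma\|_{\rm op}$ follows from the moment bound. Subject to the nondegeneracy in Remark 2, Theorem 3(i) therefore contains Theorem 1 of WXZ. It also gives the conclusion of their Theorem 2, with $\hat\sigma(a)$ in place of their estimator and with any $q>4$ in place of $8a$ moments. With their eight moments, the rate $o(s^{-4})$ suffices for all orders. If the smallest order is 2, 4 or 6, the sharp rates are $o(s^{-2})$, $o(s^{-4/5})$ and $o(s^{-4/9})$, respectively.

### 2.3 Power analysis

Consider alternatives with a larger bandwidth $K>k$, and let $V_{a,k}=\sum_{|j-l|\le k}\sigma_{jl}^a$.

**Proposition 3.** *Suppose that $H_{K,0}$, Conditions 1, 2 and 3\*, and $\Lambda_a\to0$ hold with $K$ in place of $k$. Let $n=n_p\ge n_0$ be any sequence. If $V_{a,k}\ge cV_a$ and $\sum_{|j-l|>k}|\sigma_{jl}|^a=O(V_ad_a^{-1/2})$ for $a\in\mathcal I$, then the statistics computed with bandwidth $k$ satisfy*
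$$\Delta\Big(\big(\mathcal R(a)V_{a,k}/V_a\big)_{a\in\mathcal I},\ (\xi_a)_{a\in\mathcal I}\Big)\to0 .$$

The local alternative thus multiplies each chi-square variable by $1+\sum_{|j-l|>k}\sigma_{jl}^a/V_{a,k}$, and independence is preserved.

### 2.4 Two adaptive testing procedures

Let $\Psi_d$ be the $\chi^2_d$ distribution function, and set
$$p_a=2\min\{\Psi_{d_a}(\mathcal R(a)),\,1-\Psi_{d_a}(\mathcal R(a))\}.$$
We use the two combinations of WXZ, at nominal level $\alpha$.

**Minimum combination method:** reject if $\min_ap_a<1-(1-\alpha)^{1/|\mathcal I|}$.

**Fisher's method:** reject if $\Psi_{2|\mathcal I|}(-2\sum_a\log p_a)>1-\alpha$.

Under (2.1), the $p_a$ converge to independent uniform variables along every sequence $n_p\ge n_0$. Hence the sizes of both tests converge to $\alpha$ uniformly in $n\ge n_0$. For $\mathcal I=\{1,\dots,6\}$, this covers every $n\ge12$.

### 2.5 Simplifying computation

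The sum $\sum_{|S\setminus T|=e}u_Sv_T$ is the coefficient of $r^{a-e}s^et^e$ in $\prod_{i=1}^n(1+ru_iv_i+su_i+tv_i)$. Multiplying out with truncated degrees gives $K_a$ exactly in $O(na^3)$ operations. All the $\mathcal R(a)$ therefore cost $O(np^2)$. Linear cost in $n$ for such statistics was obtained earlier by Chen, Zhang and Liu (2025).

## 3. Discussion

The asymptotic independence of the orders comes from the dimension alone. The sample size only sets the degrees of freedom. Our argument first treats fixed $n$, and then transfers the limit to all $n$ by truncating a degenerate kernel.

The results are asymptotic, and we give no convergence rate or numerical study. Condition 2, like the mixing condition of WXZ, excludes multivariate $t$ laws, whose coordinates share a random scale. We do not claim that $\hat\sigma(a)$ is valid for them. We also do not treat the maximum-type statistic.

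## Supplementary Material

### S1. Tools and notation

We use the following published results.

**(T1)** The mixing coefficients of the columns of $m$ independent rows are at most $m\alpha_p(s)$ (Bradley 2005, Theorem 5.1).

**(T2)** Let $F,G$ be measurable with respect to $\sigma$-fields $\mathcal F,\mathcal G$ with mixing coefficient $\alpha$. If they are bounded and complex valued, then $|{\rm E}FG-{\rm E}F\,{\rm E}G|\le16\alpha\|F\|_\infty\|G\|_\infty$ (Ibragimov 1962). For real $G$ and $1\le t\le r$, we have $\|{\rm E}(G|\mathcal F)-{\rm E}G\|_t\le6\alpha^{1/t-1/r}\|G\|_r$ (McLeish 1975, Lemma 2.1).

**(T3)** Limits of sums of independent, uniformly negligible random vectors are infinitely divisible. If an infinitely divisible vector has finite fourth moments, its fourth cumulants are the fourth moments of its Lévy measure $\nu$ (Sato 1999, Sections 9 and 25). So if such a vector $Z$ has mean zero and identity covariance, then for symmetric $\mathbf A$,
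$${\rm var}(Z^{\rm T}\mathbf AZ)=2\,{\rm tr}\mathbf A^2+\int(z^{\rm T}\mathbf Az)^2\,\nu(dz). \tag{S.1}$$

**(T4)** For a fixed symmetric, completely degenerate kernel $h\in L^2$ of degree $a$, the sum $N_a^{-1/2}\sum_Sh(\mathbf x_i:i\in S)$ converges in law as $n\to\infty$ to a variable $F$ in the $a$th Wiener chaos, with ${\rm E}F^2={\rm E}h^2$. Every variable in this chaos satisfies ${\rm E}F^4\le9^a({\rm E}F^2)^2$ (Janson 1997, Chapters 5 and 11).

We regard the sample as part of an infinite sequence of rows, and often drop the subscript $a$. Let $\psi_\tau(t)=\max\{-\tau,\min(t,\tau)\}$. For $a$-sets $S,T$ of row indices, put $y_{S,j}=\prod_{i\in S}x_{ij}$ and
$$Z_S=V^{-1/2}\sum_jy_{S,j},\qquad b_{S,T}=V^{-1}\!\!\sum_{|j-l|\le k}\!\!y_{S,j}y_{T,l},\qquad h_{S,T}=V^{-1}\!\!\sum_{|j-l|>k}\!\!y_{S,j}y_{T,l}.$$
Thus $h_{S,T}=Z_SZ_T-b_{S,T}$. Write $h_S=h_{S,S}$ and $\delta_{ST}=\mathbf 1\{S=T\}$. Under $H_{k,0}$, we have ${\rm E}Z_SZ_T={\rm E}b_{S,T}=\delta_{ST}$.

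By Proposition 1,
$$\mathcal U(a)/V=Z^{\rm T}\mathbf MZ-\mathcal B(a)/V=N^{-1/2}Y_a+Q_a, \tag{S.2}$$
where $Y_a=N^{-1/2}\sum_Sh_S$ and $Q_a=\sum_{S\ne T}M_{ST}h_{S,T}$.

Under $H_{k,0}$, integrating $h_{S,T}$ over any one row in $S\cup T$ gives zero. So terms with different unions $S\cup T$ are orthogonal. Since $|m_e|\le Cn^{-a-e}$ and there are $O(n^{a+e})$ unions of size $a+e$,
$$\sigma^2(a)/V^2={\rm E}h_S^2/N+{\rm E}Q_a^2,\qquad N\,{\rm E}Q_a^2\le Cn^{-1}\max_{S\ne T}{\rm E}h_{S,T}^2. \tag{S.3}$$

### S2. Proof of Proposition 1

Expand the product defining $K_a$. For each $e$ there are $\binom ae$ terms with sign $(-1)^e$. Each averages $u_Sv_T$ over the $\binom na\binom ae\binom{n-a}e$ pairs with $|S\setminus T|=e$. This gives $m_e$.

Symmetrizing in each pair of indices replaces each factor by $\frac12(u_i-u_{i'})(v_i-v_{i'})$. Hence $\mathbf M$ is an average of matrices $2^{-a}ww^{\rm T}$, where $w$ is the coefficient vector of $\prod_t(u_{i_{2t-1}}-u_{i_{2t}})$. Let $H$ be the span of these vectors. Then $\mathbf M$ vanishes on $H^\perp$.

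For $f\in H$, the polynomial $\sum_Tf_Tu_T$ is invariant under adding a constant to all the $u_i$. Evaluating it at $u_i=1$ on $S$ and $u_i=t$ elsewhere gives $\sum_Tf_Tt^{|T\setminus S|}=(1-t)^af_S$. Comparing powers of $t$,
$$(\mathbf Mf)_S=\frac{f_S}N\sum_{e=0}^a\binom ae\Big/\binom{n-a}e=\frac{f_S}N\cdot\frac{n-a+1}{n-2a+1}=\frac{f_S}{d}.$$
The sum is evaluated using $\binom me^{-1}=(m+1)\int_0^1t^e(1-t)^{m-e}dt$. So $d\mathbf M$ is the projection on $H$. Its rank is $d$ because ${\rm tr}\mathbf M=1$. ∎

### S3. Three lemmas

The assumptions of Theorem 1 are in force in this section.

**Lemma 1.** *(i) $b_{S,T}\to\delta_{ST}$ in $L^1$. (ii) ${\rm E}h_{S,T}^2\to1$ for $S\ne T$. (iii) ${\rm E}h_S^2=2+\Lambda_a+o(1)$.*

*Proof.* For an array $A$ indexed by quadruples $(j,l,j',l')$ and a set $E$ of quadruples, let $\|A\|_E=(V^{-2}\sum_E|A|^a)^{1/a}$. We use Hölder's inequality in the following form. In a product of $a$ arrays with bounded norms on $E$, changing a factor by an array of norm $o(1)$ changes $V^{-2}\sum_E$ of the product by $o(1)$.

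Let
$$A_0=\sigma_{jl}\sigma_{j'l'},\qquad A_1=\sigma_{jj'}\sigma_{ll'},\qquad A_2=\sigma_{jl'}\sigma_{lj'}.$$
Let $E_r$ be the set on which both index pairs of $A_r$ lie in the band. Let $\mathcal O$ be the set on which $|j-l|>k$ and $|j'-l'|>k$, and $\mathcal D$ the set of quadruples of diameter at most $3k$.

Each $A_r$ is supported on $E_r$ and satisfies $V^{-2}\sum A_r^a=1$. By Condition 1 it has bounded norm, and
$$\|A_r\|_{\mathcal D}^a\le V^{-2}p(6k+1)(CV/p)^2\to0 .$$
Also $E_r\cap E_s\subset\mathcal D$ for $r\neq s$, $E_r\setminus\mathcal O\subset\mathcal D$ for $r=1,2$, and $A_0=0$ on $\mathcal O$.

We claim that
$$\|\kappa\|_{\mathcal O\cap E_r}\to0,\qquad r=1,2. \tag{S.4}$$
Under Condition 3\*, this follows from the symmetry of $\kappa$. Under Condition 3, we have $V\ge cp$, the set $E_1$ has $O(p^2)$ elements, and $\kappa$ is bounded on $\mathcal O$. So the elements with $|j-l|\le\epsilon p$ contribute $O(\epsilon)$ to $\|\kappa\|^a_{\mathcal O\cap E_1}$.

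For the other elements and large $p$, $\kappa={\rm cov}(F,G)$ with $F=x_jx_{j'}$ and $G=x_lx_{l'}$. The variables $F$, $G$ and $FG$ are uniformly integrable, since $2|FG|\le x_j^2x_l^2+x_{j'}^2x_{l'}^2$. Moreover,
$$|FG-\psi_\tau(F)\psi_\tau(G)|\le|FG|\,\mathbf 1\{\max(|F|,|G|)>\tau\}.$$
So clipping $F$ and $G$ at a large $\tau$ changes their covariance uniformly little. By (T2), the clipped covariance is at most $16\tau^2\alpha_p(\epsilon p-2k)\to0$. This proves (S.4) for $r=1$, and $r=2$ is symmetric.

It follows that $\|\Pi-A_r\|_{\mathcal O\cap E_r}\to0$ for $r=1,2$. With $e=|S\setminus T|$,
$${\rm E}h_{S,T}^2=V^{-2}\sum_{\mathcal O}\Pi^{a-e}A_1^e.$$
If $e\ge1$, the sum is restricted to $\mathcal O\cap E_1$, and (ii) follows. If $e=0$, the sets $\mathcal O\cap E_1$ and $(\mathcal O\cap E_2)\setminus E_1$ each contribute $1+o(1)$. On the rest of $\mathcal O$ we have $\Pi=\kappa$, so by (S.4) it contributes $\Lambda_a+o(1)$. This proves (iii).

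Under Condition 3\*, $\|\Pi-A_0\|_{E_0}\to0$ and $\|A_1\|_{E_0}\to0$. Hence
$${\rm E}b_{S,T}^2=V^{-2}\sum_{E_0}\Pi^{a-e}A_1^e\to\delta_{ST},$$
which gives (i) because ${\rm E}b_{S,T}=\delta_{ST}$.

Under Condition 3, $Vb_{S,T}$ is a sum of $O(p)$ terms $y_{S,j}y_{T,l}$. These are uniformly integrable, because each $y_{S,j}^2$ is a product of independent uniformly integrable factors. Clipping the terms at a large $\tau$ changes $b_{S,T}$ uniformly little in $L^1$. By (T1) and (T2), the clipped version has variance at most $C\tau^2\{\epsilon+\alpha_p(\epsilon p-2k)+o(1)\}$ for each $\epsilon>0$. This proves (i). ∎

The next lemma combines two known ideas. Limits of strongly mixing sums are infinitely divisible (see Bradley and Jurek 2013), and the fourth moment identifies the normal law among infinitely divisible laws (see Arizmendi 2013).

**Lemma 2.** *Fix a finite family of sets $S$ with $|S|\in\mathcal I$, and let $Z=(Z_S)$. Suppose that the ${\rm E}h_S^2$ are bounded. Then every subsequential limit of $Z$ is infinitely divisible, with mean zero, identity covariance and finite fourth moments. If $\Lambda_a\to0$ for $a\in\mathcal I$, then $Z\xrightarrow{D}\mathcal N(\mathbf 0,\mathbf I)$.*

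*Proof.* By Condition 2, choose $s_p=o(p)$ with $\alpha_p(s_p)\to0$. Then choose $L_p\to\infty$ with $L_p\alpha_p(s_p)\to0$ and $L_ps_p=o(p)$. Split $\{1,\dots,p\}$ into $L_p$ intervals of nearly equal length, and delete the last $s_p$ indices of each.

For every index set $J$, Condition 1 gives
$${\rm var}\Big(V^{-1/2}\sum_{j\in J}y_{S,j}\Big)=V^{-1}\sum_{j,l\in J}\sigma_{jl}^a\le C|J|/p .$$
Thus the deleted indices are negligible in $L^2$, and the block sums are uniformly negligible. By (T1) and (T2), the characteristic function of the total of the block sums differs from the product of their characteristic functions by $O(L_p\alpha_p(s_p))$. By (T3), every limit $Z^\infty$ is infinitely divisible.

The variables $Z_S^2=h_S+b_{S,S}$ are uniformly integrable, by the $L^2$ bound on $h_S$ and Lemma 1(i). So $Z^\infty$ inherits mean zero and identity covariance. Fatou's lemma gives finite fourth moments and, with (S.1),
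$$2+\int z_S^4\,\nu(dz)={\rm E}\{(Z_S^\infty)^2-1\}^2\le\liminf{\rm E}h_S^2 \tag{S.5}$$
along the subsequence. If $\Lambda_a\to0$, the right side is 2 by Lemma 1(iii). Then $\nu=0$, and $Z^\infty$ is standard normal. Since $Z$ is tight, the claim follows. ∎

**Lemma 3.** *If $\Lambda_a\to0$ for $a\in\mathcal I$, and $n\to\infty$ at any rate, then $(Y_a)_{a\in\mathcal I}\xrightarrow{D}\mathcal N(\mathbf 0,2\mathbf I)$.*

*Proof.* Let the $G_S$ be independent standard normal variables. By Lemmas 1 and 2, every finite family of the $h_S$ converges jointly in law to the variables $G_S^2-1$. The second moments also converge, so $h_S^2$ is uniformly integrable.

Let ${\rm E}_i$ denote integration over row $i$, and define
$$f_S=\prod_{i\in S}(1-{\rm E}_i)\,\psi_\tau(h_S),\qquad Y_a^\tau=N_a^{-1/2}\sum_{|S|=a}f_S.$$
Then $|f_S|\le2^a\tau$, and ${\rm E}_if_S=0$ for $i\in S$. The operator $\prod_{i\in S}(1-{\rm E}_i)$ is an orthogonal projection that fixes $h_S$. Hence
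$$\|Y_a-Y_a^\tau\|_2=\|h_S-f_S\|_2\le\|h_S-\psi_\tau(h_S)\|_2, \tag{S.6}$$
which is uniformly small for large $\tau$.

For a proper subset $R$ of $S$, choose an $a$-set $S'$ with $S\cap S'=R$. Then
$${\rm var}\,{\rm E}\{\psi_\tau(h_S)\mid\mathbf x_i,\ i\in R\}={\rm cov}\{\psi_\tau(h_S),\psi_\tau(h_{S'})\}\to0.$$
Expanding the projection shows that $f_S-\psi_\tau(h_S)+{\rm E}\psi_\tau(h_S)\to0$ in $L^2$. So finite families of the $f_S$ converge, with all mixed moments, to the independent variables
$$\zeta_S=\psi_\tau(G_S^2-1)-{\rm E}\psi_\tau(G_S^2-1).$$

Take $a_1,\dots,a_r\in\mathcal I$, with repetitions allowed. The difference between ${\rm E}\prod_tY_{a_t}^\tau$ and the same moment built from the $\zeta_S$ is
$$\prod_tN_{a_t}^{-1/2}\sum_{S_1,\dots,S_r}\Big({\rm E}\prod_tf_{S_t}-{\rm E}\prod_t\zeta_{S_t}\Big).$$
Both expectations vanish if some row index belongs to exactly one $S_t$. The remaining tuples involve at most $\sum_ta_t/2$ indices, so there are $O(n^{\sum_t a_t/2})$ of them. Up to relabeling, they form finitely many patterns, and the difference tends to zero for each pattern. Hence the whole expression tends to zero, uniformly in $n$.

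The sums $N_a^{-1/2}\sum_{|S|=a}\zeta_S$ are independent across $a$, and each is a normalized sum of bounded i.i.d. variables. By the method of moments, $(Y_a^\tau)\xrightarrow{D}\mathcal N(\mathbf 0,{\rm var}(\zeta_S)\mathbf I)$. Now let $\tau\to\infty$, using (S.6) and ${\rm var}(\zeta_S)\to2$. ∎

### S4. Proof of Theorem 1

*(i) implies (ii) and the variance formula.* It suffices to consider an arbitrary sequence $n=n_p$. Passing to subsequences, we may assume that $n$ is constant or tends to infinity. The limit laws below are continuous, so weak convergence implies convergence in $\Delta$.

Suppose that $n$ is constant. By Lemma 1(i), $\mathcal B(a)/V=\sum M_{ST}b_{S,T}\to1$ in $L^1$. By (S.2), Lemma 2 and Proposition 1,
$$(\mathcal U(a)/V_a)_{a\in\mathcal I}\xrightarrow{D}(\xi_a/d_a-1)_{a\in\mathcal I}.$$
The limits are independent because different orders involve different sets $S$.

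Each $h_{S,T}$ converges in law to $G_SG_T-\delta_{ST}$. By Lemma 1, its second moment converges to that of this limit. So the $h_{S,T}^2$, and hence $\{\mathcal U(a)/V\}^2$, are uniformly integrable. Therefore $\sigma^2(a)/V^2\to2/d$, as required.

Suppose that $n\to\infty$. Then $d/N\to1$. By (S.3) and Lemma 1, $N^{1/2}Q_a\to0$ in $L^2$ and $N\sigma^2(a)/V^2\to2$. Lemma 3 gives $(\mathcal U(a)/\sigma(a))\xrightarrow{D}\mathcal N(\mathbf 0,\mathbf I)$, which is also the limit of $(\bar\xi_a)$.

*(ii) implies (iii).* Take $n=n_0$.

*(iii) implies (i).* Fix $a$ and the given $n$. We first show that
$$\limsup\sigma^2(a)/V^2\le2/d. \tag{S.7}$$
Otherwise $\sigma(a)/V\ge s>\sqrt{2/d}$ along a subsequence. Choose $t$ with $1/s<t<\sqrt{d/2}$. Since $\mathbf M$ is positive semidefinite, $\mathcal U(a)\ge-\mathcal B(a)$. By Lemma 1(i),
$$P\{\mathcal U(a)/\sigma(a)<-t\}\le P\{\mathcal B(a)/V>st\}\to0 .$$
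This contradicts $P(\bar\xi_a<-t)>0$.

By (S.3) and (S.7), ${\rm E}h_S^2$ is bounded, so Lemma 2 applies to the $a$-subsets of $\{1,\dots,n\}$. Consider any subsequence along which $Z\xrightarrow{D}Z^\infty$. Along it, $Q_a$ converges in law to $(Z^\infty)^{\rm T}\mathbf M_1Z^\infty$, where $\mathbf M_1$ is the off-diagonal part of $\mathbf M$. Fatou's lemma and (S.1) give
$$\liminf{\rm E}Q_a^2\ge2\,{\rm tr}\mathbf M_1^2=2/d-2/N.$$
Together with (S.3) and (S.7), this gives $\limsup{\rm E}h_S^2\le2$. The reverse bound is (S.5). Thus ${\rm E}h_S^2\to2$ along every such subsequence. Tightness and Lemma 1(iii) yield $\Lambda_a\to0$. ∎

### S5. Proof of Theorem 2

The statistic $\mathcal B(a)$ is the average of its values on all subsamples of size $2a$. So ${\rm E}|\mathcal B(a)/V-1|$ is at most its value for $n=2a$, which tends to zero by Lemma 1(i). If $\Lambda_a\to0$, then (2.1) follows from Theorem 1 and Slutsky's theorem along the subsequences used in S4.

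Conversely, assume (2.1). Fix $p$ and let $n\to\infty$. Then $\mathcal B(a)\to V$ almost surely, and $N^{1/2}Q_a\to0$ in $L^2$. By (T4),
$$\{\mathcal R(a)-d\}/\sqrt{2d}\xrightarrow{D}F_p/\sqrt2,$$
where $F_p$ is in the $a$th Wiener chaos and ${\rm E}F_p^2={\rm E}h_S^2$. The distance $\Delta$ between $F_p/\sqrt2$ and $\mathcal N(0,1)$ is at most the supremum in (2.1). Hence $F_p\xrightarrow{D}\mathcal N(0,2)$ as $p\to\infty$.

The fourth-moment bound in (T4) and the Paley–Zygmund inequality show that ${\rm E}F_p^2$ is bounded. Then ${\rm E}F_p^4$ is bounded too, so ${\rm E}F_p^2\to2$. Lemma 1(iii) gives $\Lambda_a\to0$. ∎

### S6. Proof of Theorem 3

Put $u=a(1-4/q)$ and $v=1-2/q$, so that $\gamma=\gamma(a,q)=\max(u/2,u-v)$. This increases with $a$, so (2.2) holds for every $a\in\mathcal I$ in part (i).

*Part (i).* Condition 2 is clear. For $a\ge2$, $\sum_l|\sigma_{jl}|^a\le\|\boldsymbol\Sigma\|_{\rm op}^a$. For $a=1$, (T2) and (2.2) give $|\sigma_{jl}|\le C\alpha_p(|j-l|)^v\le C|j-l|^{-2}$ for $j\neq l$. So Condition 1 holds.

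We prove the bound
$$\sum_{j_1,\dots,j_4}|\kappa_{j_1j_2j_3j_4}|^a\le Cp\Big\{1+\sum_{s=1,2,4,\dots;\ s<p}s(\theta_s+\theta_s^2)\Big\},\qquad\theta_s=s\,\alpha_p(s)^\gamma. \tag{S.8}$$
Under (2.2) the right side is $o(p^2)$, which gives Condition 3\* and $\Lambda_a\to0$.

Quadruples with four equal indices contribute $O(p)$. For the others, sort the indices as $j_1\le\dots\le j_4$, and suppose that the largest gap lies in $[s,2s)$, where $s$ is a power of two. Reversing the order if necessary, we may assume it is the first or the second gap. Fix $(j_2,j_3,j_4)$, for which there are at most $4ps^2$ choices. There are at most $2s$ choices of $j_1$.

Write $F^\circ={\rm E}(F|\mathcal F)-{\rm E}F$. In both cases $\kappa_{j_1j_2j_3j_4}={\rm E}(x_{j_1}G)$, where $G$ does not depend on $j_1$:

- If the first gap is largest, take $\mathcal F=\sigma(x_j:j\le j_2-s)$ and
$$G=(x_{j_2}x_{j_3}x_{j_4}-\sigma_{j_3j_4}x_{j_2}-\sigma_{j_2j_4}x_{j_3}-\sigma_{j_2j_3}x_{j_4})^\circ.$$
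- If the second gap is largest, take $\mathcal F=\sigma(x_j:j\le j_2)$ and
$$G=x_{j_2}(x_{j_3}x_{j_4})^\circ-\sigma_{j_2j_4}x_{j_3}^\circ-\sigma_{j_2j_3}x_{j_4}^\circ.$$

By (T2) and Hölder's inequality, in both cases
$$\|G\|_t\le C\alpha_p(s)^{1/t-3/q},\qquad1\le t\le q/3. \tag{S.9}$$

Suppose first that $u\le2v$, so $\gamma=u/2$. Taking $t=q/(q-1)$ gives $|\kappa|\le C\alpha_p(s)^{1-4/q}$. Hence
$$\sum_{j_1}|\kappa|^a\le Cs\,\alpha_p(s)^u=C\theta_s^2/s.$$

Suppose next that $u>2v$, so $a\ge3$ and $\gamma=u-v$. The map $G\mapsto({\rm E}x_jG)_{j\le p}$ has norm at most $\|\boldsymbol\Sigma\|_{\rm op}^{1/2}$ from $L^2$ to $\ell^2$. It has norm at most $\max_j\|x_j\|_q$ from $L^{q/(q-1)}$ to $\ell^\infty$. By the Riesz–Thorin theorem, it is uniformly bounded from $L^t$ to $\ell^a$, where
$$1/t=1/a+(1-2/a)(1-1/q).$$
For this $t$ we have $a(1/t-3/q)=u-v>0$. So (S.9) gives
$$\sum_{j_1}|\kappa|^a\le C\alpha_p(s)^{u-v}=C\theta_s/s.$$

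Summing over $(j_2,j_3,j_4)$ and $s$ proves (S.8). The argument for (S.8) did not use (2.2).

*Part (ii): construction.* Let $\beta=1/\gamma$. The restriction on $(a,q)$ means that $\beta v\ne1$. Let $p$ run through the powers of two, and let $L$ be the largest power of two not exceeding $\min(p,p^{\beta v})$. Set
$$\epsilon=p^{-\beta},\qquad\rho=p^{\beta/q},\qquad\delta=Lp^{-\beta v}\le1,$$
so that $\epsilon\rho^2=\delta/L$.

Split $\{1,\dots,p\}$ into $p/L$ consecutive blocks of length $L$. Label the blocks by the elements of the vector space over $\mathbb F_2$ with $p/L$ elements, and let $\lambda(j)$ be the label of the block containing $j$. For a dyadic interval $J$, let $H_J$ equal $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. Define
$$x_j=z_j+w_j+\sum_{J:\ 2\le|J|\le L}(\delta|J|^{\beta-1})^{1/2}\eta_JH_J(j),\qquad w_j=\rho\,\eta\,(-1)^{\omega\cdot\lambda(j)}.$$
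Here the $z_j$ are random signs and $\omega$ is a uniform label. The variables $\eta$ and $\eta_J$ are symmetric, take values in $\{0,\pm1\}$, and are nonzero with probabilities $\epsilon$ and $|J|^{-\beta}$. All of these are independent.

The vector $(w_j)$ has covariance $\delta$ times the projection on the blockwise constant vectors. The term indexed by $J$ has covariance $\delta$ times the projection on $H_J$. By completeness of the Haar basis, $\boldsymbol\Sigma=(1+\delta)\mathbf I$.

We have $\|w_j\|_q=1$, and the term indexed by $J\ni j$ has $L^q$ norm $(\delta|J|^{\beta v-1})^{1/2}$. These norms have a bounded geometric sum. If $\beta v<1$, this is because $\delta\le1$. If $\beta v>1$, it is because $L=p$ and $\delta=p^{1-\beta v}$. Thus the $q$th moments are bounded.

For $t+s\le p$, remove $(w_j)$ and the terms whose interval contains both $t$ and $t+s$. This makes the coordinates $j\le t$ independent of the coordinates $j\ge t+s$. It changes $\mathbf x$ with probability at most $\epsilon+\sum_{2^m>s}2^{-m\beta}$. Hence $\alpha_p(s)\le Cs^{-\beta}$.

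Conditions 1, 2 and 3 therefore hold with $k=0$. By (S.8) and Lemma 1(iii), ${\rm E}Y_a^2={\rm E}h_S^2=O(1)$.

*Part (ii): failure of the normal limit.* Let $n\to\infty$ so slowly that $N\epsilon\to0$. Let $(\eta_i,\omega_i)$ be the copy of $(\eta,\omega)$ in row $i$, and let $\mathcal G$ be generated by these pairs. Call row $i$ active if $\eta_i\ne0$. Since $\boldsymbol\Sigma$ is diagonal, for $j\ne l$,
$${\rm E}(x_{ij}x_{il}\mid\mathcal G)=w_{ij}w_{il}-\epsilon\rho^2\,\mathbf 1\{\lambda(j)=\lambda(l)\}.$$
This has modulus at most $\rho^2$, and at most $\epsilon\rho^2$ for an inactive row.

Let $\Omega_S$ be the event that the set of active rows is $S$ and $\sum_{i\in S}\omega_i=0$. These events are disjoint, and
$$P(\Omega_S)=\epsilon^a(1-\epsilon)^{n-a}L/p.$$
Their union $\Omega$ has probability at most $n\epsilon\to0$.

On $\Omega_S$ the signs cancel, so $\prod_{i\in S}{\rm E}(x_{ij}x_{il}|\mathcal G)\ge(1-\epsilon)^a\rho^{2a}$ for all $j\ne l$. Thus ${\rm E}(h_S|\mathcal G)\ge cp\rho^{2a}$. Every other $a$-set $T$ contains an inactive row, so $|{\rm E}(h_T|\mathcal G)|\le\epsilon p\rho^{2a}$. Since $N\epsilon\to0$, we obtain ${\rm E}(Y_a|\mathcal G)\ge cN^{-1/2}p\rho^{2a}$ on $\Omega$ for large $p$. By Jensen's inequality,
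$${\rm E}(Y_a^2\mathbf 1_\Omega)\ge c\,p\rho^{4a}\epsilon^aL=c\,p^{1-\beta u}L\ge\tfrac c2\,p^{\min\{2-\beta u,\ 1-\beta(u-v)\}}=\tfrac c2 .$$
The last exponent is zero because $\beta=1/\gamma$.

By (S.2), (S.3) and Lemma 1(ii), $N^{1/2}\mathcal U(a)/V=Y_a+o_{L^2}(1)$. The variance of this variable is bounded above and below. So $\{\mathcal U(a)/\sigma(a)\}^2$ is not uniformly integrable. As it has mean one, $\mathcal U(a)/\sigma(a)$ cannot converge to $\mathcal N(0,1)$. By Theorem 1, $\Lambda_a\not\to0$, and by Theorem 2, (2.1) fails. ∎

### S7. Proofs of Propositions 2 and 3

*Proposition 2.* In all three cases $\mathbf x$ is $k$-dependent, so Condition 2 holds.

In case (i), $x_j^2x_l^2$ is a product of independent uniformly integrable variables when $|j-l|>k$. So Condition 3 holds. On $\mathcal O$, the cumulant is bounded, and it vanishes whenever the sorted indices have a gap larger than $k$. Only $O(p)$ terms remain, and $\Lambda_a=O(1/p)$.

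In case (ii), $\kappa=0$.

In case (iii), write $\boldsymbol\Gamma=(g_{jt})$. Then $\kappa_{jlj'l'}=\sum_t({\rm E}z_t^4-3)g_{jt}g_{lt}g_{j't}g_{l't}$. For $\mathbf t=(t_1,\dots,t_a)$, put $c_{\mathbf t}=\sum_jg_{jt_1}\cdots g_{jt_a}$. Under either sign assumption, expanding the $a$th power gives $\sum|\kappa|^a\le C\sum_{\mathbf t}c_{\mathbf t}^4$. Also $\sum_{\mathbf t}c_{\mathbf t}^2=V$. If $J$ is the support of column $t_1$, then
$$c_{\mathbf t}^2\le\sum_{\mathbf t'}\Big(\sum_{j\in J}g_{jt_1'}\cdots g_{jt_a'}\Big)^2=\sum_{j,l\in J}\sigma_{jl}^a\le C(k+1)V/p .$$
Hence $\sum|\kappa|^a\le C(k+1)V^2/p=o(V^2)$. This gives Condition 3\* and $\Lambda_a\to0$. ∎

*Proposition 3.* Subscripts $k$ and $K$ indicate the bandwidth used. Let $D=\{(j,l):k<|j-l|\le K\}$ and $W=\mathcal B_K(a)-\mathcal B_k(a)$, so that ${\rm E}W=V-V_{a,k}$.

By the symmetrization in S2, $W$ is an average, over permutations of the sample, of identically distributed U-statistics. Each is based on $n'=\lfloor n/2\rfloor$ independent differences $\tilde{\mathbf x}_i=(\mathbf x_{2i-1}-\mathbf x_{2i})/\sqrt2$ and has kernel $\sum_D\prod_{i=1}^a\tilde x_{ij}\tilde x_{il}$. The differences have covariance $\boldsymbol\Sigma$ and fourth cumulants $\kappa/2$. Hoeffding's decomposition gives, in the notation of Lemma 1,
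$${\rm var}(W)\le\sum_{r=1}^a\binom ar^2\binom{n'}r^{-1}\sum_{D\times D}A_0^{a-r}(A_1+A_2+\kappa/2)^r .$$
The set $D\times D$ lies in $E_0$, defined with bandwidth $K$. So $\|A_1+A_2+\kappa/2\|_{D\times D}\to0$. By assumption, $\|A_0\|_{D\times D}=O(d^{-1/a})=O(n^{-1})$. Hölder's inequality yields ${\rm var}(W)=o(V^2/d)$.

Since ${\rm E}W/V=O(d^{-1/2})$ and $\mathcal B_K(a)/V\to1$ in probability,
$$\mathcal B_k(a)/\mathcal B_K(a)=1-W/\mathcal B_K(a)=V_{a,k}/V+o_P(d^{-1/2}).$$
The sum $\mathcal U(a)+\mathcal B(a)$ does not depend on the bandwidth, and $V_{a,k}\ge cV$. Therefore
$$\mathcal R_k(a)V_{a,k}/V=\mathcal R_K(a)\{1+o_P(d^{-1/2})\}=\mathcal R_K(a)+o_P(d^{1/2}).$$
Theorem 2 with bandwidth $K$, and Slutsky's theorem along the subsequences in S4, complete the proof. ∎
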